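# Super-$G$-normal: a Central Limit beyond the $G$-normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under variance uncertainty, the central limit depends on what independence means. Peng's sequential independence leads to the $G$-normal distribution, and the semi-sequential independence of Li, Kulperger and Yu leads to the smaller semi-$G$-normal. We consider all rules that form a joint sublinear distribution with prescribed marginals, agree with classical independence on classical marginals, and are preserved by functions of the individual variables. Semi-sequential independence is the smallest such rule. We identify the largest one and prove its central limit theorem in every dimension, for identically distributed centred variables with uniformly integrable squares. The limit, which we call *super-$G$-normal*, depends only on the set of covariances. It is described by the decompositions of a standard normal vector into a mixture of normals. In dimension one, with $0<\underline\sigma<\overline\sigma$, it is strictly larger than the $G$-normal on every test function in $C_{l.Lip}$ that is neither convex nor concave, and it contains laws with atoms. In that setting every one-sided $G$-normal critical value fails for the largest rule, while twice the classical normal tail is an asymptotic bound for all rules.

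## 1 Introduction

A classical normal limit is determined by the marginal variance. When the variance is uncertain, one must also choose a definition of independence, and different choices produce different normal distributions. This paper finds the exact range of the resulting limits over a natural class of definitions.

### 1.1 Independence in the $G$-expectation framework

Under the sequential independence of Peng (2019), the distribution of each observation may be selected after the earlier observations have been seen. Normalized sums then converge to the $G$-normal distribution, which is the value of a volatility control problem (Denis, Hu and Peng, 2011; Rokhlin, 2015). This independence is asymmetric except in special cases (Hu and Li, 2014).

Li, Kulperger and Yu (2021) showed that there are other useful choices. They write an observation as $V_i\epsilon_i$, with an uncertain volatility $V_i$ and a classical noise $\epsilon_i$, and vary the order of the $2n$ factors. Placing all volatilities first gives a symmetric relation, semi-sequential independence, whose central limit is the semi-$G$-normal. Alternating volatilities and noises gives Peng's independence. Their Section 5.3 describes a ladder of intermediate orders, each associated with a family of state-space volatility models.

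### 1.2 Three questions on the worst case

The $G$-normal belongs to the top of this ladder, where each volatility may use the entire past. It also remains the limit for martingale-like sequences (Zhang, 2016). One may therefore expect it to be the worst case compatible with independence. To examine this, we ask:

- **Q1.** Is there a notion of independence that contains all the others?
- **Q2.** If so, does it have a central limit that depends only on the covariances?
- **Q3.** Is that limit the $G$-normal? If not, which statistical conclusions survive?

### 1.3 Our main tool and results

We work with three axioms (Definition 2.1), which hold for every order on the ladder. They impose neither a time order nor a rule for grouping variables. Within this class the answers to Q1 and Q2 are yes (Theorems 3.4 and 3.7).

For variances in $[\underline\sigma^2,\overline\sigma^2]$, with $0<\underline\sigma<\overline\sigma$, the limit is

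$$\hat{\mathbb E}[\varphi(W^*)]=\max\ \mathbb E[\varphi(\overline\sigma U+\underline\sigma U')].\tag{1.1}$$

The maximum runs over all classical triples $(T,U,U')$ with $0\le T\le1$ such that

$$\big(U+\sqrt{1-T}\,N,\ \ U'+\sqrt T\,N'\big)\ \text{ is standard normal in }\mathbb R^2.\tag{1.2}$$

Here $N,N'$ are independent standard normals, independent of the triple. The answer to Q3 is no: (1.1) exceeds the $G$-normal value for every nonconstant bounded Lipschitz function (Theorem 4.1).

The main difficulty is to realize each triple in (1.2) by models that satisfy the independence constraints *exactly* at finite $n$. Our tool is a two-stage design with signed probabilities. It observes a pilot sample and then chooses the remaining volatilities with weights that sum to one but may be negative. The constraints are linear, so they hold automatically. We arrange that the negative weights disappear once we forget which observations formed the pilot.

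Several ingredients have a history.

- Defining independence by its behaviour under maps is standard in noncommutative probability (Franz, 2002; Muraki, 2003). Bloch and Fritz (2026) characterize classical product measures in this way.
- Our smallest rule is called strong independence in imprecise probability (Couso, Moral and Walley, 2000).
- For finite alphabets, the condition defining our largest rule is the consistency condition for classical processes without causal order. Such processes are mixtures of causal ones for two parties (Oreshkov, Costa and Brukner, 2012), but not for three (Baumeler, Feix and Wolf, 2014; Baumeler and Wolf, 2016).

To our knowledge, the central limit theorem for these processes and its limit are new.

Section 2 gives the setting and Section 3 the main results. Section 4 compares the limit with the $G$-normal, and Section 5 concludes. All but the shortest proofs are in Section 6.

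## 2 Basic settings

### 2.1 Distributions

Let $\mathfrak D_d$ be the collection of nonempty, convex, weakly compact sets of probability measures on $\mathbb R^d$. For $\mathcal P\in\mathfrak D_d$, put
$$\mathcal P[\varphi]=\sup_{p\in\mathcal P}\int\varphi\,dp.$$
The sublinear distribution $\varphi\mapsto\hat{\mathbb E}[\varphi(X)]$ of a tight random vector has this form (Denis, Hu and Peng, 2011; Peng, 2019). We write $\mathbb V$ for the corresponding upper probability and $\mathbb E$ for a classical expectation.

As usual, $C_{b.Lip}$ denotes the bounded Lipschitz functions. The space $C_{l.Lip}$ consists of functions satisfying $|\varphi(x)-\varphi(y)|\le C(1+|x|^m+|y|^m)|x-y|$ for some $C,m$. By separation, $\mathcal P\subset\mathcal Q$ if and only if $\mathcal P[\varphi]\le\mathcal Q[\varphi]$ for all $\varphi\in C_{b.Lip}$.

For a compact convex set $\Theta$ of covariance matrices, a *semi-$G$-normal* vector $W$ satisfies
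$$\hat{\mathbb E}[\varphi(W)]=\max_{\Sigma\in\Theta}\mathbb E[\varphi(\Sigma^{1/2}N)],$$
where $N$ is standard normal. In dimension one, a *$G$-normal* variable $W^G$ is characterized by the fact that $u(t,x)=\hat{\mathbb E}[\varphi(x+\sqrt t\,W^G)]$ is the unique viscosity solution of polynomial growth of
$$u_t=G(u_{xx}),\qquad u(0,\cdot)=\varphi,\qquad G(a)=\tfrac12(\overline\sigma^2a^+-\underline\sigma^2a^-).\tag{2.1}$$

### 2.2 Notions of independence

**Definition 2.1.** A *notion of independence* is a rule $I$ that assigns, to every $n$ and all $\mathcal P_i\in\mathfrak D_{d_i}$, a joint distribution $I(\mathcal P_1,\dots,\mathcal P_n)\in\mathfrak D_{d_1+\dots+d_n}$ with the following properties.

- **(I1)** Its $i$-th marginal is $\mathcal P_i$.
- **(I2)** $I(\{p_1\},\dots,\{p_n\})=\{p_1\otimes\dots\otimes p_n\}$.
- **(I3)** For Lipschitz maps $f_i$ between Euclidean spaces,
$$(f_1\times\dots\times f_n)_*I(\mathcal P_1,\dots,\mathcal P_n)=I(f_{1*}\mathcal P_1,\dots,f_{n*}\mathcal P_n).$$

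Random vectors are *$I$-independent* if their joint distribution is obtained from their marginals by this rule. We then write $\hat{\mathbb E}_I$ and $\mathbb V_I$.

Thus (I3) says that functions of independent vectors are independent.

**Example 2.2** (Orders of independence). For each $n$, arrange the letters $V_1,\dots,V_n,\epsilon_1,\dots,\epsilon_n$ in a word in which $V_i$ precedes $\epsilon_i$. Read $V_i$ as $\sup_{p_i\in\mathcal P_i}$ and $\epsilon_i$ as $\int p_i(dx_i)$, and apply the word to $\varphi(x_1,\dots,x_n)$. The axioms are immediate.

The word $V_1\epsilon_1\cdots V_n\epsilon_n$ gives sequential independence. The word $V_1\cdots V_n\epsilon_1\cdots\epsilon_n$ gives semi-sequential independence, which we denote by $I_{\rm S}$. Its set of laws is the closed convex hull of the products $p_1\otimes\dots\otimes p_n$ with $p_i\in\mathcal P_i$.

## 3 Our main results: the largest independence and its central limit

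### 3.1 Acausal independence

Think of $V_i$ as a hidden state that specifies the law of $X_i$. Call a Borel function $g:\mathcal P\times\mathbb R^d\to\mathbb C$ *centred* if $\int g(p,x)\,p(dx)=0$ for every $p\in\mathcal P$.

**Definition 3.1.** An *acausal model* for $(\mathcal P_1,\dots,\mathcal P_n)$ is a family of classical random elements $(V_i,X_i)\in\mathcal P_i\times\mathbb R^{d_i}$ such that
$$\mathbb E\prod_{i=1}^n\big(1+g_i(V_i,X_i)\big)=1\quad\text{for all bounded centred }g_1,\dots,g_n.\tag{3.1}$$
We let $I_{\rm A}(\mathcal P_1,\dots,\mathcal P_n)$ be the weak closure of the set of laws of $(X_1,\dots,X_n)$ in such models.

By multilinearity, (3.1) is equivalent to $\mathbb E\prod_{i\in B}g_i(V_i,X_i)=0$ for every nonempty set $B$ of indices. Martingale differences have this property, but here no filtration is involved.

**Lemma 3.2.** *In an acausal model the following hold.*

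1. *The conditional law of $X_i$ given $V_i$ is $V_i$.*
2. *Square-integrable centred functions of different pairs $(V_i,X_i)$ are orthogonal.*
3. *Statement 2 and identity (3.1) remain true if each $g_i$ also depends on its own independent auxiliary variable, and is centred after averaging over that variable.*

*Proof.* For 1, take $g(p,x)=a(p)(f(x)-\int f\,dp)$ with $a,f$ bounded. For 2, truncate and recentre the functions. The truncations converge in $L^2$ by statement 1. For 3, integrate out the auxiliary variables. ∎

**Example 3.3** (A volatility cycle). This is a process of Baumeler, Feix and Wolf (2014), written as a volatility model. Let $0<\underline\sigma<\overline\sigma$, and let $\mathcal P$ be the convex hull of the uniform laws on $\{\pm\underline\sigma\}$ and $\{\pm\overline\sigma\}$. Take independent fair signs $\zeta,\epsilon_1,\epsilon_2,\epsilon_3$, with indices modulo 3. Put $X_i=\sigma_i\epsilon_i$, where $\sigma_i=\overline\sigma$ if $\zeta\epsilon_{i-1}=1$ and $\sigma_i=\underline\sigma$ otherwise.

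A centred function of the $i$-th pair has the form $\epsilon_i(a_i+b_i\zeta\epsilon_{i-1})$. In a nonempty product of such functions, the only monomial in which all the $\epsilon_i$ cancel is a multiple of $\zeta^3$. Hence (3.1) holds.

Let $D_i=\operatorname{sgn}X_i$ if $|X_{i+1}|=\overline\sigma$, and $D_i=-\operatorname{sgn}X_i$ otherwise. In this model $D_1=D_2=D_3$ surely. Under sequential independence, in any order, the sign of the last variable is a fresh fair sign that enters exactly one $D_i$. The same event then has upper probability at most $1/2$.

**Theorem 3.4** (The two extreme notions). *Both $I_{\rm S}$ and $I_{\rm A}$ are notions of independence. They are invariant under permutations and consistent under deletion of variables. Every notion of independence $I$ satisfies*
$$I_{\rm S}(\mathcal P_1,\dots,\mathcal P_n)\subset I(\mathcal P_1,\dots,\mathcal P_n)\subset I_{\rm A}(\mathcal P_1,\dots,\mathcal P_n).$$

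*Remark* (Factorization). Let $f_i\in C_{b.Lip}$ be nonnegative. Then $f_i(x)\le\mathcal P_i[f_i]+(f_i(x)-\int f_i\,dp)$ for $p\in\mathcal P_i$, and the bracket is centred. Multiplying these bounds, and using product measures for the reverse inequality, gives
$$\hat{\mathbb E}_{I_{\rm A}}\Big[\prod_if_i(X_i)\Big]=\prod_i\mathcal P_i[f_i].$$
This is the factorization property used for strong limit theorems by Chen, Wu and Li (2013) and Zhang (2022).

### 3.2 The super-$G$-normal distribution

Suppose that there are $k$ volatility regimes. Let $T_j$ be the fraction of time spent in regime $j$, and let $U_j$ be the standardized noise collected there.

**Definition 3.5.** A *Wald system* is a classical random pair $(T,U)$, with $T_j\ge0$, $\sum_{j=1}^kT_j=1$ and $U=(U_1,\dots,U_k)\in(\mathbb R^d)^k$, such that
$$\mathbb E\exp\sum_{j=1}^k\Big(\mathrm i\langle a_j,U_j\rangle+\tfrac12T_j|a_j|^2\Big)=1\quad\text{for all }a\in(\mathbb R^d)^k.\tag{3.2}$$
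The *super-$G$-normal distribution* $\mathcal N^*(0,\Theta)$ is the weak closure of the set of laws of $\sum_j\Sigma_j^{1/2}U_j$, over all $k$, all Wald systems and all $\Sigma_1,\dots,\Sigma_k\in\Theta$. We write $W^*$ for a vector with this distribution.

Condition (3.2) is the analogue of Wald's identity, but $T$ need not come from an adapted strategy. By characteristic functions, (3.2) says that $(U_j+\sqrt{1-T_j}\,N_j)_{j\le k}$ is standard normal when the $N_j$ are independent standard normal vectors, independent of $(T,U)$. Taking Laplace transforms gives
$$\mathbb E\exp\sum_j\Big(\langle a_j,U_j\rangle-\tfrac12T_j|a_j|^2\Big)=1.\tag{3.3}$$

In particular, the laws in $\mathcal N^*(0,\Theta)$ are centred and uniformly sub-Gaussian. Two systems can be mixed by joining their lists of regimes and setting $T_j=0$, $U_j=0$ on unused regimes. Thus $\mathcal N^*(0,\Theta)\in\mathfrak D_d$, and $\hat{\mathbb E}[\varphi(W^*)]$ is finite for $\varphi\in C_{l.Lip}$.

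**Proposition 3.6** (Univariate representation). *If $d=1$ and $\Theta=[\underline\sigma^2,\overline\sigma^2]$ with $0<\underline\sigma<\overline\sigma$, then $\mathcal N^*(0,\Theta)$ is exactly the set of laws of $\overline\sigma U+\underline\sigma U'$ subject to (1.2). In particular, (1.1) holds for all $\varphi\in C_{l.Lip}$.*

### 3.3 The central limit theorem

**Theorem 3.7.** *Let $\mathcal P\in\mathfrak D_d$ consist of centred laws, and assume*
$$\lim_{\lambda\to\infty}\mathcal P[(|x|^2-\lambda)^+]=0.$$
*Let $\Theta$ be the set of their covariance matrices. Let $S_n=X_1+\dots+X_n$, where each $X_i$ has distribution $\mathcal P$. Then, for every $\varphi\in C_{b.Lip}(\mathbb R^d)$,*
$$\lim_{n\to\infty}\hat{\mathbb E}_{I_{\rm A}}\big[\varphi(S_n/\sqrt n)\big]=\hat{\mathbb E}[\varphi(W^*)],\qquad W^*\sim\mathcal N^*(0,\Theta).$$

These are the moment assumptions of Peng's central limit theorem. They make the covariance $\Sigma(p)$ a continuous affine function of $p$, so $\Theta$ is compact and convex. Singular covariances are allowed.

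**Corollary 3.8** (The exact range of central limits). *Under the assumptions of Theorem 3.7, for every notion of independence $I$, all limit points of $\hat{\mathbb E}_I[\varphi(S_n/\sqrt n)]$ lie in*
$$\big[\,\hat{\mathbb E}[\varphi(W)],\ \hat{\mathbb E}[\varphi(W^*)]\,\big].$$
*Every point of this interval is the limit for some permutation-invariant notion of independence.*

*Proof.* Under a product law, the covariance of $S_n/\sqrt n$ lies in $\Theta$, and every element of $\Theta$ occurs. Lindeberg's theorem, applied along subsequences, shows that the limit for $I_{\rm S}$ is $\hat{\mathbb E}[\varphi(W)]$. For scale families this is the theorem in Section 5.2 of Li, Kulperger and Yu (2021).

The first assertion now follows from Theorems 3.4 and 3.7. For the second, use the rules $\lambda\hat{\mathbb E}_{I_{\rm S}}+(1-\lambda)\hat{\mathbb E}_{I_{\rm A}}$ with $0\le\lambda\le1$. ∎

Applying the corollary to sequential independence, together with Peng's theorem, shows that the $G$-normal set of laws is contained in $\mathcal N^*(0,\Theta)$.

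## 4 Comparison with the $G$-normal and applications

Throughout this section $d=1$ and $\Theta=[\underline\sigma^2,\overline\sigma^2]$, with $0<\underline\sigma<\overline\sigma$.

### 4.1 When is the $G$-normal the worst case?

**Theorem 4.1.**

1. *If $\varphi\in C_{l.Lip}$ is neither convex nor concave, then $\hat{\mathbb E}[\varphi(W^*)]>\hat{\mathbb E}[\varphi(W^G)]$.*
2. *If $\varphi\in C_{l.Lip}$ is convex, both values equal $\mathbb E[\varphi(\overline\sigma N)]$.*
3. *For every $x\in\mathbb R$, we have $\mathbb V(W^*=x)>0=\mathbb V(W^G=x)$.*

*Remark* (Skewness without asymmetry). Part 1 applies to $\varphi(x)=x^3$. Li, Kulperger and Yu (2021) explain the third-moment uncertainty of the $G$-normal through the asymmetry of sequential independence. The rule $I_{\rm A}$ is symmetric, yet its limit has strictly more third-moment uncertainty.

### 4.2 Which critical values remain valid?

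Let $\Phi$ be the standard normal distribution function. One-sided $G$-normal critical values come from the formula (Peng, Yang and Yao, 2023)
$$\mathbb V(W^G>c)=\begin{cases}\dfrac{2\overline\sigma}{\overline\sigma+\underline\sigma}\,\Phi(-c/\overline\sigma),&c\ge0,\\[2mm] 1-\dfrac{2\underline\sigma}{\overline\sigma+\underline\sigma}\,\Phi(c/\underline\sigma),&c\le0.\end{cases}\tag{4.1}$$

**Corollary 4.2.** *Let $\mathcal P$ satisfy the assumptions of Theorem 3.7, with $\Theta$ as above. For every $c\in\mathbb R$,*
$$\liminf_{n\to\infty}\mathbb V_{I_{\rm A}}(S_n/\sqrt n>c)>\mathbb V(W^G>c).$$
*On the other hand, every notion of independence $I$ satisfies*
$$\limsup_{n\to\infty}\mathbb V_I(S_n/\sqrt n\ge c)\le2\Phi(-c/\overline\sigma).$$

Thus $\overline\sigma\,\Phi^{-1}(1-\alpha/2)$ is an asymptotically valid one-sided critical value at level $\alpha$ for every rule in Definition 2.1. The $G$-normal critical value needs an additional assumption, such as adaptedness of the volatility. Factorization of upper expectations does not suffice.

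## 5 Conclusions and extensions

Under (I1)–(I3), the semi-$G$-normal and the super-$G$-normal are the two extreme central limits. The table summarizes the univariate case $0<\underline\sigma<\overline\sigma$.

| | Semi-$G$-normal | $G$-normal | Super-$G$-normal |
|---|---|---|---|
| Independence | Semi-sequential | Sequential | Acausal |
| Symmetric rule | Yes | No | Yes |
| Time spent in each regime | Chosen in advance | Adapted | Subject only to (3.2) |
| Convex $\varphi$ | $\mathbb E\varphi(\overline\sigma N)$ | The same | The same |
| Upper tail at $c\ge0$ | $\Phi(-c/\overline\sigma)$ | (4.1) | Above (4.1), at most $2\Phi(-c/\overline\sigma)$ |
| Atoms | No | No | Yes |

We have not determined the exact tail of $W^*$, the concave functions on which $W^*$ and $W^G$ agree, or a rate of convergence in Theorem 3.7.

## 6 Proofs

### 6.1 Proofs in Section 3.1

*Proof of Theorem 3.4.*

**Step 1: the axioms.** The assertions about $I_{\rm S}$ follow from Example 2.2. For $I_{\rm A}$, mixtures of acausal models are acausal, and product measures give acausal models with deterministic states. By Lemma 3.2, the law of $X_i$ is a barycentre of $\mathcal P_i$, so it belongs to $\mathcal P_i$. This proves convexity, compactness and (I1).

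If each $\mathcal P_i$ is a singleton, write each bounded function of $X_i$ as a constant plus a centred function. Then (3.1) gives (I2). Permutation invariance is clear. A variable can be deleted by taking $g_i=0$, and restored by adjoining an independent variable.

For (I3), an acausal model $(V_i,X_i)$ gives the acausal model $(f_{i*}V_i,f_i(X_i))$. Conversely, let $(V_i,Y_i)$ be an acausal model for the sets $f_{i*}\mathcal P_i$. The continuous surjection $\mathcal P_i\to f_{i*}\mathcal P_i$ of compact metric spaces has a Borel right inverse $s_i$. Let $K_i(q,y;dx)$ be a jointly Borel version of the conditional law of $X$ given $f_i(X)=y$, when $X\sim s_i(q)$ (Bertsekas and Shreve, 1978, Proposition 7.27).

Draw $X_i$ from $K_i(V_i,Y_i;\cdot)$, conditionally independently. Then $f_i(X_i)=Y_i$ almost surely, by Lemma 3.2. If $g$ is centred for $\mathcal P_i$, then
$$(q,y)\mapsto\int g(s_i(q),x)\,K_i(q,y;dx)$$
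is centred for $f_{i*}\mathcal P_i$. Hence $(s_i(V_i),X_i)$ is acausal. Taking closures and using compactness proves (I3).

**Step 2: reduction to finite sets.** The distance $w(p,q)=\min\mathbb E[|X-Y|\wedge1]$, with the minimum over couplings, is jointly convex and metrizes weak convergence. Suppose that $\mathcal P_i$ and $\mathcal Q_i$ have Hausdorff distance at most $\varepsilon$ for $w$.

Let $\mathcal R_i$ consist of the laws of $(X,Y)$ with marginals in $\mathcal P_i$ and $\mathcal Q_i$ and with $\mathbb E[|X-Y|\wedge1]\le\varepsilon$. This set is compact and convex, and it projects onto both $\mathcal P_i$ and $\mathcal Q_i$. Applying (I1) and (I3) to $I(\mathcal R_1,\dots,\mathcal R_n)$ gives
$$\big|I(\mathcal P_1,\dots,\mathcal P_n)[\varphi]-I(\mathcal Q_1,\dots,\mathcal Q_n)[\varphi]\big|\le C_\varphi n\varepsilon,\qquad\varphi\in C_{b.Lip}.$$

This estimate also applies to $I_{\rm S}$ and $I_{\rm A}$. By taking finite nets, we may therefore assume that $\mathcal P_i=\operatorname{conv}\{p_{i1},\dots,p_{ik}\}$, where the $p_{ij}$ are finitely supported with weights in $M^{-1}\mathbb Z$ for a common integer $M$. Write $p_{ij}$ as the law of $\phi_{ij}(\epsilon)$, with $\epsilon$ uniform on $\mathbb Z_M$.

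Let $\mathcal F_L$ be the set of laws of $(J,\epsilon)$, where $J\in\{1,\dots,L\}$ is arbitrary and $\epsilon$ is independent and uniform on $\mathbb Z_M$. We regard it as an element of $\mathfrak D_2$. Every map on its finite support has a Lipschitz extension.

**Step 3: the upper inclusion.** The map $(j,e)\mapsto\phi_{ij}(e)$ sends $\mathcal F_k$ onto $\mathcal P_i$. By (I3), each member of $I(\mathcal P_1,\dots,\mathcal P_n)$ is the law of $X_i=\phi_{iJ_i}(\epsilon_i)$, $i\le n$, where $(J_i,\epsilon_i)_{i\le n}$ has a law in $I(\mathcal F_k,\dots,\mathcal F_k)$.

For any $c:\{1,\dots,k\}\to\mathbb Z_M$, the variable $\epsilon-c(J)$ is uniform under every member of $\mathcal F_k$. Therefore (I2) and (I3) give
$$\mathbb E\prod_iM\,\mathbf 1\{\epsilon_i=c_i(J_i)\}=1\quad\text{for all }c_1,\dots,c_n.$$
Suppose that $M^{-1}\sum_eH(j,e)=1$ for each $j$. Then
$$H(j,e)=\sum_c\lambda_c\,M\,\mathbf 1\{e=c(j)\},\qquad\lambda_c=\prod_{l=1}^k\frac{H(l,c(l))}{M},\qquad\sum_c\lambda_c=1.$$
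By multilinearity, $\mathbb E\prod_iH_i(J_i,\epsilon_i)=1$ for all such functions $H_i$. Taking $H_i(j,e)=1+g_i(p_{ij},\phi_{ij}(e))$ proves (3.1) with $V_i=p_{iJ_i}$.

**Step 4: the lower inclusion.** By convexity and relabelling, it suffices to treat $p_{11}\otimes\dots\otimes p_{n1}$. Take $L>k$ and any law in $I(\mathcal F_L,\dots,\mathcal F_L)$. Under it the $\epsilon_i$ are independent and uniform, by (I2) and (I3).

On the $k$ least probable values $j$ of $J_i$, let $f_i(j,\cdot)$ run through $\phi_{i1},\dots,\phi_{ik}$. On all other values put $f_i(j,\cdot)=\phi_{i1}$. Then $f_{i*}\mathcal F_L=\mathcal P_i$. So the law of $(f_i(J_i,\epsilon_i))_{i\le n}$ belongs to $I(\mathcal P_1,\dots,\mathcal P_n)$, and it is within $nk/L$ of the required product in total variation. Let $L\to\infty$. ∎

### 6.2 Proofs in Section 3.2

*Proof of Proposition 3.6.* Consider a Wald system with variances $s_j^2=\theta_j\overline\sigma^2+(1-\theta_j)\underline\sigma^2$. The vector
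$$e_j=\big(\overline\sigma\sqrt{\theta_j},\ \underline\sigma\sqrt{1-\theta_j}\big)/s_j$$
has length one. With new independent standard normals $Z_j$, put $(B_j,B_j')=U_je_j+\sqrt{T_j}\,Z_je_j^\perp$. These vectors form a Wald system in dimension two with the same $T$. Define
$$\bar T=\sum_j\theta_jT_j,\qquad\bar U=\sum_j\sqrt{\theta_j}\,B_j,\qquad\bar U'=\sum_j\sqrt{1-\theta_j}\,B_j'.$$

Taking $a_j=(a\sqrt{\theta_j},b\sqrt{1-\theta_j})$ in (3.2) shows that this triple satisfies (1.2). Moreover, $\overline\sigma\bar U+\underline\sigma\bar U'=\sum_js_jU_j$. Finally, the laws of triples satisfying (1.2) form a tight and closed set, so no closure is needed. The maximum is attained because of the uniform sub-Gaussian bound. ∎

### 6.3 Proofs in Section 3.3

*Proof of the upper bound in Theorem 3.7.* We use the product device for characteristic functions familiar from McLeish (1974). For each $n$, choose an acausal model whose value is within $1/n$ of the supremum. Pass to a subsequence realizing the upper limit.

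Fix $\varepsilon>0$. Choose $\Sigma_1,\dots,\Sigma_k\in\Theta$ and a Borel map $j:\mathcal P\to\{1,\dots,k\}$ such that $\|\Sigma(p)^{1/2}-\Sigma_{j(p)}^{1/2}\|\le\varepsilon$ in operator norm. With independent standard normal vectors $Z_i$, put
$$\eta_i=\big(\Sigma(V_i)+\varepsilon^2\mathrm{Id}\big)^{-1/2}(X_i+\varepsilon Z_i),$$
$$T_j^n=\frac1n\#\{i:j(V_i)=j\},\qquad U_j^n=\frac1{\sqrt n}\sum_{i:\,j(V_i)=j}\eta_i.$$

Given $V_i=p$, the vector $\eta_i$ is centred with identity covariance, and its square is uniformly integrable in $p$. Also $\|X_i-\Sigma_{j(V_i)}^{1/2}\eta_i\|_{L^2}\le3\varepsilon\sqrt d$. The orthogonality in Lemma 3.2 gives
$$\mathbb E|U_j^n|^2\le d,\qquad\Big\|\frac{S_n}{\sqrt n}-\sum_j\Sigma_j^{1/2}U_j^n\Big\|_{L^2}\le3\varepsilon\sqrt d.\tag{6.1}$$

Fix $a\in(\mathbb R^d)^k$. By Taylor's formula and uniform integrability,
$$\chi_n(p):=\mathbb E\big[e^{\mathrm i\langle a_{j(p)},\eta_i\rangle/\sqrt n}\,\big|\,V_i=p\big]=\exp\Big(-\frac{|a_{j(p)}|^2}{2n}+o(1/n)\Big)$$
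uniformly in $p$. Apply (3.1), as extended in Lemma 3.2, to the factors $e^{\mathrm i\langle a_{j(V_i)},\eta_i\rangle/\sqrt n}/\chi_n(V_i)$. This gives
$$\mathbb E\exp\sum_j\Big(\mathrm i\langle a_j,U_j^n\rangle+\tfrac12T_j^n|a_j|^2\Big)\longrightarrow1.$$

The pairs $(T^n,U^n)$ are tight, and the integrand is bounded and continuous. Every limit point is therefore a Wald system. By (6.1), the upper limit is at most $\hat{\mathbb E}[\varphi(W^*)]+3\varepsilon\sqrt d\operatorname{Lip}(\varphi)$. Let $\varepsilon\to0$. ∎

For the lower bound, add a constant so that $\varphi\ge0$. Fix a Wald system $(T,U)$ and matrices $\Sigma_j=\Sigma(p_j)$ with $p_j\in\mathcal P$. Put
$$S=\sum_j\Sigma_j^{1/2}U_j,\qquad F_t(m)=\varphi\Big(\sum_jt_j\Sigma_j^{1/2}m_j\Big).$$
For $c\in(0,\infty)^k$, let $\gamma_c$ be the centred Gaussian density on $(\mathbb R^d)^k$ with independent blocks of covariance $c_j\mathrm{Id}$. Subscripts such as $1/\delta-1/t$ are read coordinatewise.

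**Lemma 6.1** (Signed weights). *For every $\varepsilon>0$ there are a finite subset $\mathcal T$ of the probability simplex, a number $\delta$ with $0<\delta<\min_{t\in\mathcal T,\,j\le k}t_j$, and bounded Lipschitz real functions $h_t$, $t\in\mathcal T$, such that*

1. $\sum_th_t\equiv1$;
2. *each $\rho_t:=\gamma_{1/\delta-1/t}*h_t$ is bounded below by a positive constant;*
3. $\sum_t\int F_t\,\rho_t\,\gamma_{1/t}\,dm\ge\mathbb E\varphi(S)-\varepsilon$.

*Proof.* We first round $T$. For an integer $L$, let $\ell_j=\lfloor LT_j\rfloor+1$ for $j<k$, and let $\ell_k=L+k-\sum_{j<k}\ell_j$. Then $0<\ell_j-LT_j\le k$ for all $j$. With independent standard normal vectors $N_j$, the pair
$$T_j'=\frac{\ell_j}{L+k},\qquad U_j'=\frac{\sqrt L\,U_j+\sqrt{\ell_j-LT_j}\,N_j}{\sqrt{L+k}}$$
is a Wald system, and $U'\to U$ in probability as $L\to\infty$. So we may assume that $T$ takes values in a finite set $\mathcal T$ with positive coordinates. Fix $\delta>0$ smaller than all these coordinates.

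Define positive measures
$$\omega_t(dm)=\frac{\mathbb P\big(T=t,\ (U_j/t_j)_{j\le k}\in dm\big)}{\gamma_{1/t}(m)},$$
and let $\pi_t=\gamma_{1/t}*\omega_t$. We have
$$\frac{\gamma_{1/t}(a-m)}{\gamma_{1/t}(m)}=\exp\sum_j\Big(t_j\langle a_j,m_j\rangle-\tfrac12t_j|a_j|^2\Big).$$
Hence (3.3) says exactly that $\sum_t\pi_t\equiv1$. In particular $0\le\pi_t\le1$, so the $\omega_t$-masses of unit balls are uniformly bounded. This justifies the convolutions with Schwartz functions below.

Choose an even probability density $\kappa$ whose Fourier transform is smooth and compactly supported. For example, normalize the square of a real even function with such a transform. Rescale $\kappa$ to be an approximate identity. We have
$$\sum_t\int F_t\gamma_{1/t}\,(\kappa*\omega_t)\,dm=\sum_t\int\kappa*(F_t\gamma_{1/t})\,d\omega_t,$$
and $\sum_t\int F_t\gamma_{1/t}\,d\omega_t=\mathbb E\varphi(S)$. By Fatou's lemma, we can fix the scale so that the displayed quantity is at least $\mathbb E\varphi(S)-\varepsilon/2$.

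Dividing Fourier transforms gives a real Schwartz function $\kappa_0$ with $\gamma_{1/\delta}*\kappa_0=\kappa$ and $\int\kappa_0=1$. The functions $h_t=\kappa_0*\pi_t$ are bounded and Lipschitz, and they sum to one. Moreover,
$$\gamma_{1/\delta-1/t}*h_t=\kappa_0*\gamma_{1/\delta}*\omega_t=\kappa*\omega_t\ge0.$$
Replacing $h_t$ by $(1-\tau)h_t+\tau/|\mathcal T|$, for small $\tau>0$, gives all three properties. ∎

*Proof of the lower bound in Theorem 3.7.* Fix the objects of Lemma 6.1.

**Step 1: standardization.** There is a centred law $q_j$ with identity covariance such that $\Sigma_j^{1/2}\eta\sim p_j$ when $\eta\sim q_j$. If $\Sigma_j$ is singular, use independent normal coordinates on its kernel.

Given $\varepsilon'>0$, truncation and restandardization give a bounded Borel map $b_j$ such that $b_j(\eta)$ is centred, has identity covariance, and satisfies $\|b_j(\eta)-\eta\|_{L^2(q_j)}\le\varepsilon'$.

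For covariance matrices $C=(C_1,\dots,C_k)$, let $\Xi_{t,C}$ have independent blocks with laws $N(0,(1/\delta-1/t_j)C_j)$. Put $\rho_{t,C}(m)=\mathbb E\,h_t(m+\Xi_{t,C})$. Since $h_t$ is Lipschitz, $\rho_{t,C}\to\rho_t$ uniformly as $C\to(\mathrm{Id},\dots,\mathrm{Id})$. We can therefore choose a Lipschitz cutoff $\chi$, with $0\le\chi\le1$ and $\chi(\mathrm{Id},\dots,\mathrm{Id})=1$, such that
$$\inf_{t,C,m}\Big[\chi(C)\rho_{t,C}(m)+\frac{1-\chi(C)}{|\mathcal T|}\Big]>0.\tag{6.2}$$

**Step 2: a signed model.** Let $n$ be large and put $r=\lfloor\delta n\rfloor$. For each $t\in\mathcal T$, choose labels $v^t\in\{1,\dots,k\}^n$ in which $j$ occurs $n_j(t)=nt_j+O(1)$ times. We require the first $kr$ labels to be the same for all $t$, with $r$ of each kind. These positions form the *pilot*. Let $Q_t$ be the law of $(v_i^t,\eta_i)_{i\le n}$ with independent $\eta_i\sim q_{v_i^t}$.

Consider the values $b_j(\eta_i)$ at the pilot positions with label $j$. Let $\hat m_j$ be $\sqrt n$ times their mean, and let $\hat C_j$ be their empirical covariance. Define
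$$H_t=\chi(\hat C)\,h_t(\hat m)+\frac{1-\chi(\hat C)}{|\mathcal T|},\qquad\nu=\sum_tH_tQ_t.$$
The functions $H_t$ depend only on the pilot, and $\sum_tH_t=1$.

Put $V_i=p_{v_i}$ and $X_i=\Sigma_{v_i}^{1/2}\eta_i$. Given bounded centred $g_i$, first integrate the positions outside the pilot, then sum over $t$, and finally integrate the pilot. The result is
$$\int\prod_i\big(1+g_i(V_i,X_i)\big)\,d\nu=1.\tag{6.3}$$
Let $\bar\nu$ be the average of $\nu$ over all permutations of the $n$ positions. It also satisfies (6.3) exactly, and in particular it has total mass one.

**Step 3: positivity.** Permutations that preserve $v^t$ also preserve $Q_t$. Let $\bar H_t$ be the average of $H_t$ over these permutations. Then $\bar\nu$ is also the symmetrization of $\sum_t\bar H_tQ_t$.

For fixed data, $\bar H_t$ is the expectation of $H_t$ when the pilot is redrawn. Independently for each label $j$, one samples $r$ of the $n_j(t)$ values without replacement. Let $m_j$ be $\sqrt n$ times the mean of all these values $b_j(\eta_i)$, and let $C_j$ be their empirical covariance. We claim that, uniformly over all data,
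$$\bar H_t=\chi(C)\rho_{t,C}(m)+\frac{1-\chi(C)}{|\mathcal T|}+o(1).\tag{6.4}$$

The values are uniformly bounded, so by compactness it suffices to consider a sequence of data sets along which $C$ converges, say to $C^\infty$. Under the redrawing, $\hat C-C\to0$ in probability by Chebyshev's inequality. The vector $\hat m_j-m_j$ is centred, and its covariance is
$$n\Big(\frac1r-\frac1{n_j}\Big)\frac{n_j}{n_j-1}\,C_j\longrightarrow\Big(\frac1\delta-\frac1{t_j}\Big)C_j^\infty.$$

We now use the finite-population central limit theorem (Hájek, 1960). It states, in particular, that the standardized sample mean is asymptotically normal if the populations are uniformly bounded, their variances have a positive limit, and the sampling fraction has a limit in $(0,1)$. Apply it to linear combinations, using Chebyshev's inequality in directions of zero limiting variance. It follows that $\hat m-m$ converges in law to $\Xi_{t,C^\infty}$.

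The translates of $h_t$ have a common bound and a common Lipschitz constant. Convergence of their expectations is therefore uniform in the translation, which proves (6.4).

By (6.2) and (6.4), every $\bar H_t$ is nonnegative for large $n$. Thus $\bar\nu$ is a probability measure, and by (6.3) it defines an acausal model.

**Step 4: its value.** The sum is invariant under permutations, so
$$\int\varphi(S_n/\sqrt n)\,d\bar\nu=\sum_t\int\bar H_t\,\varphi(S_n/\sqrt n)\,dQ_t.$$
Under $Q_t$, the classical limit theorems show that $C_j\to\mathrm{Id}$ in probability and that $m$ has limiting density $\gamma_{1/t}$. Furthermore,
$$\Big\|\frac{S_n}{\sqrt n}-\sum_j\frac{n_j}{n}\Sigma_j^{1/2}m_j\Big\|_{L^2(Q_t)}\le\varepsilon'\max_j\|\Sigma_j\|^{1/2}.$$

The bound $|\bar H_t|\le1+\|h_t\|_\infty$ does not depend on $\varepsilon'$. Hence (6.4) yields
$$\liminf_n\hat{\mathbb E}_{I_{\rm A}}[\varphi(S_n/\sqrt n)]\ge\sum_t\int F_t\,\rho_t\,\gamma_{1/t}\,dm-K\varepsilon',$$
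with $K$ independent of $\varepsilon'$. Let $\varepsilon'\to0$, apply Lemma 6.1, and let $\varepsilon\to0$. Taking the supremum over Wald systems and over the matrices $\Sigma_j$ completes the proof. ∎

### 6.4 Proofs in Section 4

Let $\mathcal W$ be the set of laws of triples satisfying (1.2). We use coordinates $(t,y,z)$ for $(T,U,U')$, and write $s=\overline\sigma y+\underline\sigma z$. A positive measure on $[0,1]\times\mathbb R^2$ belongs to $\mathcal W$ exactly when it integrates every function
$$e_{a,b}=\exp\big(\mathrm iay+\mathrm ibz+\tfrac12a^2t+\tfrac12b^2(1-t)\big)$$
to one. Put
$$\mathcal L=\partial_t+\tfrac12(\partial_y^2-\partial_z^2),\qquad\mathcal L^*=-\partial_t+\tfrac12(\partial_y^2-\partial_z^2).$$
Since $\mathcal Le_{a,b}=0$, we have the following perturbation principle.

**(P)** *Let $\mu\in\mathcal W$, and let $\psi$ be continuous with compact support in $(0,1)\times\mathbb R^2$. If $\mu+\mathcal L^*\psi$ is a positive measure, then it belongs to $\mathcal W$.*

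We first obtain a strict gap for one function. It will turn out to describe solutions of (2.1) near a nondegenerate inflection point.

**Lemma 6.2.** *Let $\varphi_0(x)=(x^+)^3/\overline\sigma^2-(x^-)^3/\underline\sigma^2$. Then*
$$\hat{\mathbb E}[\varphi_0(W^*)]>0=\hat{\mathbb E}[\varphi_0(W^G)].$$

*Proof.* The function $\varphi_0(x)+3tx$ solves (2.1), which gives the equality.

For the inequality we perturb the law generated by oscillating Brownian motion (Keilson and Wellner, 1978). The formula below is a form of the trivariate densities of Karatzas and Shreve (1984) and Appuhamillage et al. (2011). We verify directly the properties that we need.

Let $f(t,y)=y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$ for $t,y>0$, so that $\int_0^\infty e^{-\lambda t}f(t,y)\,dt=e^{-y\sqrt{2\lambda}}$. Let $\sigma(x)$ equal $\overline\sigma$ for $x>0$ and $\underline\sigma$ for $x<0$. For $\tau>0$, consider the measure
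$$\frac2{\sigma(x)^2}\,f\Big(t,\frac{l+x^+}{\overline\sigma}\Big)f\Big(\tau-t,\frac{l+x^-}{\underline\sigma}\Big)\,dt\,dl\,dx,\qquad0<t<\tau,\ l>0,\ x\in\mathbb R.$$
Let $\mu_\tau$ be its image under $y=(x^+-l)/\overline\sigma$ and $z=(l-x^-)/\underline\sigma$. Then $s=x$, and $\mu_\tau$ is obtained from $\mu_1$ by Brownian scaling.

For $2\lambda>\max(a^2,b^2)$, put
$$\alpha=\sqrt{2\lambda-a^2},\qquad\beta=\sqrt{2\lambda-b^2},\qquad D=\frac{\alpha+\mathrm ia}{\overline\sigma}+\frac{\beta-\mathrm ib}{\underline\sigma}.$$
Integrating first in the two time variables gives
$$\int_0^\infty e^{-\lambda\tau}\!\int e^{\mathrm iay+\mathrm ibz+a^2t/2+b^2(\tau-t)/2}\,d\mu_\tau\,d\tau=\frac1D\Big[\frac2{\overline\sigma(\alpha-\mathrm ia)}+\frac2{\underline\sigma(\beta+\mathrm ib)}\Big]=\frac1\lambda.$$
The case $a=b=0$ shows that the common mass of the $\mu_\tau$ is one. By scaling, the inner integral is continuous in $\tau$. Uniqueness of Laplace transforms gives $\mu_1\in\mathcal W$.

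Similarly, with $a=b=0$, the positive and negative parts of $\varphi_0(s)$ both have Laplace transform $12/(D\alpha^4)$. Hence $\int\varphi_0(s)\,d\mu_1=0$.

The measure $\mu_1$ has a positive continuous density on the open set $\{0<t<1,\ z>0,\ s>0\}$. Take a nonzero smooth $\psi\ge0$ with compact support in this set. By (P), $\mu_1+\varepsilon\mathcal L^*\psi\in\mathcal W$ for small $\varepsilon>0$. Its integral of $\varphi_0(s)$ is
$$\varepsilon\,\frac{\overline\sigma^2-\underline\sigma^2}{2}\int\psi\,\varphi_0''(s)\,dt\,dy\,dz>0.\qquad∎$$

For $\varphi\in C_{l.Lip}$, write
$$P_t\varphi(x)=\hat{\mathbb E}[\varphi(x+\sqrt t\,W^G)],\qquad P_t^*\varphi(x)=\hat{\mathbb E}[\varphi(x+\sqrt t\,W^*)].$$
Both operators are monotone and preserve $C_{l.Lip}$. They satisfy
$$P_{t+r}=P_tP_r,\qquad P_t^*\ge P_t,\qquad P^*_{t+r}\ge P_t^*P_r^*.\tag{6.5}$$

Only the last relation is new. Draw a triple with a law in $\mathcal W$. Given it, draw a second triple whose law in $\mathcal W$ is $\varepsilon$-optimal for the position reached. A measurable choice is obtained by taking the first suitable member of a countable dense subset of $\mathcal W$. Combine the time coordinates with weights $t/(t+r)$ and $r/(t+r)$, and the space coordinates with the square roots of these weights. Conditioning on the first triple verifies (3.2) for the combination. This proves the last relation in (6.5).

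**Lemma 6.3.** *If $\varphi\in C_{l.Lip}$ is neither convex nor concave, there are $t_0\in(0,1)$, $x_0,A,B\in\mathbb R$, $c>0$ and a sign $e$ such that*
$$P_{t_0}\varphi(x_0+y)=A+By+c\,\varphi_0(ey)+o(|y|^3)\qquad(y\to0).$$

*Proof.* We use two regularity results.

- Since $\underline\sigma>0$, the solution $u=P_t\varphi$ is $C^{1,2}$ for $t>0$ (Peng, 2019, Appendix C).
- Suppose that a $C^{1,2}$ function $w$ of one space variable solves $w_t=a(t,x)w_{xx}$, with $a$ measurable and between two positive constants. Then $w_x$ has interior supremum and Hölder bounds that depend only on those constants, the domains and $\sup|w|$ (Kruzhkov, 1967).

Time difference quotients of $u$ solve equations of the second kind. They converge locally uniformly to $v=u_t=G(u_{xx})$. Therefore $v$ is continuously differentiable in $x$.

For some $t_1\in(0,1)$, the function $u(t_1,\cdot)$ is neither convex nor concave, since otherwise its limit $\varphi$ would be one or the other. So $v(t_1,\cdot)$ takes both signs. Choose $x_1$ and $b>0$ such that $[t_1-b,t_1+b]\subset(0,1)$ and $v(t,x_1)>0$ on this interval. Increase $a$ from zero until the ellipse
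$$(x-x_1)^2/a^2+(t-t_1)^2/b^2\le1$$
first meets a zero $(t_0,x_0)$ of $v$. Necessarily $x_0\ne x_1$, so the normal at this point is not parallel to the time axis.

Inside the ellipse $u_{xx}>0$. There $u$, and hence $v$, solves the heat equation with variance $\overline\sigma^2$. Hopf's boundary point lemma (Protter and Weinberger, 1967, Chapter 3) gives $v_x(t_0,x_0)\ne0$.

Write $v_x(t_0,x_0)=3ce$ with $c>0$ and $e=\pm1$. Since $u_{xx}=2v^+/\overline\sigma^2-2v^-/\underline\sigma^2$, we obtain
$$u_{xx}(t_0,x_0+y)=c\,\varphi_0''(ey)+o(|y|).$$
Integrating twice proves the lemma. ∎

*Proof of Theorem 4.1.*

**Part 1.** Let $F=P_{t_0}\varphi$ be as in Lemma 6.3. By polynomial growth, there is $m\ge4$ such that, for every $\varepsilon>0$, the remainder in that lemma is at most $\varepsilon|y|^3+C_\varepsilon|y|^m$. Both $W^*$ and $W^G$ are invariant under reflection, and their laws are centred with uniformly bounded moments. Hence
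$$P_h^*F(x_0)-P_hF(x_0)=c\,h^{3/2}\big(\hat{\mathbb E}[\varphi_0(W^*)]-\hat{\mathbb E}[\varphi_0(W^G)]\big)+o(h^{3/2}).$$
By Lemma 6.2, this is positive for some $h\in(0,1-t_0)$.

By continuity, $P_h^*F\ge P_hF+g$ for a nonzero, nonnegative $g\in C_{b.Lip}$. Put $r=1-t_0-h$. Then (6.5) and subadditivity give
$$P_1^*\varphi(0)\ge P_r(P_hF+g)(0)\ge P_1\varphi(0)-P_r(-g)(0).$$
The function $-P_t(-g)$ is a nonnegative classical solution of a uniformly parabolic equation $w_t=aw_{xx}$ with bounded $a$, and its initial value is $g\not\equiv0$. By the strong maximum principle (Protter and Weinberger, 1967, Chapter 3), it is positive for $t>0$. Thus $P_1^*\varphi(0)>P_1\varphi(0)$.

**Part 2.** For a triple with law in $\mathcal W$, put $S=\overline\sigma U+\underline\sigma U'$ and $R=\overline\sigma^2T+\underline\sigma^2(1-T)$. Identity (3.2) gives $\mathbb E\,e^{\mathrm iaS+a^2R/2}=1$. Equivalently, for an independent standard normal $N$,
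$$S+\sqrt{\overline\sigma^2-R}\;N\sim N(0,\overline\sigma^2).\tag{6.6}$$
Jensen's inequality gives $\mathbb E\varphi(S)\le\mathbb E\varphi(\overline\sigma N)$. The law $N(0,\overline\sigma^2)$ belongs to both sets, so both values are as claimed.

**Part 3.** Let $\mu\in\mathcal W$ be the law of $(T,\sqrt T\,N,\sqrt{1-T}\,N')$, with $T$ uniform and independent of $N,N'$. It has a positive continuous density on $(0,1)\times\mathbb R^2$. Take a smooth $\zeta\ge0$ with compact support in this set that does not vanish identically on the plane $\{s=x\}$. In the sense of distributions,
$$\mathcal L^*\big(\zeta\,|s-x|\big)=(\overline\sigma^2-\underline\sigma^2)\,\zeta\,\delta_0(s-x)+b,$$
where $b$ is a bounded function supported in the support of $\zeta$. The first term is a nonzero positive measure on the plane. By (P), adding a small positive multiple of this expression to $\mu$ gives a member of $\mathcal W$ under which $S$ has an atom at $x$.

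The absence of atoms for $W^G$ is known (Hu, Wang and Zheng, 2016). Indeed, with $\alpha=\underline\sigma^2/(2\overline\sigma^2)$, the function
$$(t,y)\mapsto\Big(\frac{r}{t+r}\Big)^{\alpha}\exp\Big(-\frac{(y-x)^2}{2\overline\sigma^2(t+r)}\Big)$$
is a supersolution of (2.1), and its initial value dominates $\mathbf 1_{\{x\}}$. Thus $\mathbb V(W^G=x)\le r^\alpha$ for every $r>0$. ∎

*Proof of Corollary 4.2.* Take $\varphi_j\in C_{b.Lip}$ increasing to $\mathbf 1_{(c,\infty)}$. Increasing limits commute with suprema of expectations. Hence $P_{1/2}\varphi_j$ increases to
$$F(x)=\mathbb V(x+W^G/\sqrt2>c).$$
By (4.1), $F$ is bounded, Lipschitz and nonconstant, so it is neither convex nor concave. Theorem 3.7, (6.5) and Theorem 4.1 give
$$\liminf_n\mathbb V_{I_{\rm A}}(S_n/\sqrt n>c)\ge\sup_jP_1^*\varphi_j(0)\ge P^*_{1/2}F(0)>P_{1/2}F(0)=\mathbb V(W^G>c).$$

For the upper bound, the normal term in (6.6) is conditionally nonnegative with probability at least $1/2$. Therefore $\mathbb V(W^*\ge c')\le2\Phi(-c'/\overline\sigma)$ for every $c'$. Apply Corollary 3.8 to a Lipschitz function between $\mathbf 1_{[c,\infty)}$ and $\mathbf 1_{[c',\infty)}$, where $c'<c$, and let $c'\uparrow c$. ∎
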